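# When Does the Tensor $t$-Regression Likelihood Have a Local Maximum? A Sharp Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of tensor response regression with $t$-errors is unbounded once the response has many more entries than there are observations. The EM algorithm can then at best find a local maximum, and we ask whether one exists. We study the unpenalized likelihood with fixed working degrees of freedom, $n$ observations, $q$ Gaussian predictors, and errors with $\nu^*$ degrees of freedom. The response is sufficiently high-dimensional. Either it is a balanced tensor of order at least three with unknown separable scatter, or its scatter is known up to scale. We prove a sharp threshold at
$$q=\frac{\nu^* n}{6\log n}.$$
With probability tending to one, local maxima exist below the threshold, and all of them attain the error of oracle weighted least squares. Above it, the likelihood has no local maximum anywhere. If moreover $\nu^*>2$ and $q=o(n)$, one EM step from least squares attains the oracle error on both sides of the threshold, but above it further steps drive the estimated scatter to zero. The transition occurs when the leverage of the most precise observation crosses $1/4$. For arbitrary designs, a fixed bound below $\sqrt5-2$ on these leverages is sufficient for existence.

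**Keywords:** EM algorithm, High-dimensional regression, Leverage, Phase transition, Tensor $t$-distribution.

## 1 Introduction

Wang, Zhang and Mai (2023) proposed a robust regression model for a tensor response with $p$ entries. Each error is a tensor normal variable divided by the square root of a latent precision $G_i$. Because the scatter is separable, the model can be fitted when $p$ is far larger than the sample size $n$. Their neuroimaging example has $p=18000$ and $n=55$. They show that a large $p$ is even helpful, since it reveals the precisions $G_i$. They compute the likelihood estimator by iterative reweighting, and they introduce one-step estimators to avoid convergence to a local optimum.

In this regime, however, there is no global optimum. With $\nu$ degrees of freedom, the likelihood is unbounded as soon as $p>(n-1)\nu$, by the mechanism described by Fernández and Steel (1999). A local maximum is therefore the best that the iteration can find. This raises a question that we have not seen posed: *does the likelihood have a local maximum at all?*

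Existing theory does not answer it. Kent and Tyler (1991) treat existence and uniqueness for unstructured scatter, which requires $n>p$. For separable normal models, the sample sizes needed for existence are known (Drton, Kuriki and Hoff, 2021; Derksen, Makam and Walter, 2022), as are sharp error bounds (Franks et al., 2026; He and Cheng, 2026). Soloveychik and Trushin (2016) study robust separable scatter with a known center. In none of these separable problems does the fitted mean depend on estimated weights, and that feedback is what matters here.

Estimating one variance per group from residuals goes back to Neyman and Scott (1948). Carroll and Cline (1988) and Chen and Shao (1993) study the resulting reweighted estimators with a fixed number of coefficients. The high-dimensional theory of Wang, Zhang and Mai also fixes the number of predictors. For a scalar response, Ng et al. (2026) report numerical failures of $t$-likelihood fitting as that number grows.

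This article makes three contributions. All assume a high-dimensional response in the sense of Assumption A below, and all concern the unpenalized likelihood.

First, for Gaussian designs we find the sharp threshold $q=\nu^*n/(6\log n)$ for the existence of a local maximum. The nonexistence statement covers the whole parameter space. Below the threshold we describe every local maximum.

Second, for arbitrary designs and precisions we give a sufficient condition in terms of leverage. Its constant, $\sqrt5-2\approx0.236$, cannot be raised beyond $1/4$.

Third, for Gaussian designs with $q=o(n)$ and $\nu^*>2$, we follow the EM algorithm from least squares through all of its iterations. We identify the observations that it ends up interpolating. We also show that a classical leverage correction prevents the collapse when $q=O(n/\log n)$.

Section 2 sets up the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

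## 2 Tensor response regression with $t$-errors

### 2.1 Notation and model

The response is a $p_1\times\cdots\times p_M$ tensor, which we identify with its vectorization. Let $p=\prod_m p_m$ and $p_{\max}=\max_m p_m$. A matrix is *separable* if it equals $\Sigma_M\otimes\cdots\otimes\Sigma_1$ with positive definite factors. We write $\|\cdot\|$ for the Euclidean or operator norm, $|\Sigma|$ for the determinant, and $\|r\|_\Sigma^2=r^T\Sigma^{-1}r$. "With high probability" means with probability tending to one.

The model is
$$y_i=B^*x_i+e_i,\qquad e_i=G_i^{-1/2}\,\Sigma^{*1/2}z_i,\qquad i=1,\dots,n.\tag{1}$$
Here $B^*\in\mathbb R^{p\times q}$ and $\Sigma^*$ is separable. The variables $z_i\sim N(0,I_p)$ and $G_i\sim\chi^2_{\nu^*}/\nu^*$ are all independent.

The model is fitted with working degrees of freedom $\nu$, which may differ from $\nu^*$. Up to a constant, twice the negative log-likelihood is
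$$L(B,\Sigma)=n\log|\Sigma|+(\nu+p)\sum_{i=1}^n\log\bigl(1+\|r_i\|_\Sigma^2/\nu\bigr),\qquad r_i=y_i-Bx_i.$$
A *local maximum* of the likelihood is a local minimizer of $L$, not necessarily strict.

The following is the observation of Fernández and Steel (1999), applied to this model.

**Proposition 1.** *If $x_1\ne0$ and $p>(n-1)\nu$, then $L$ is unbounded below. This remains true after adding any finite penalty on $B$.*

Indeed, choose $B$ with $r_1=0$. Then $L(B,t\Sigma^*)\le\{p-(n-1)\nu\}\log t+O(1)$ as $t\to0$.

### 2.2 The EM algorithm and leverage

The EM algorithm started at least squares sets $\omega_i^{(0)}=1$ and iterates
$$\begin{aligned}
(B^{(k)},\Sigma^{(k)})&\in\operatorname*{argmin}_{B,\Sigma}\Bigl\{n\log|\Sigma|+\sum_i\omega_i^{(k)}\|y_i-Bx_i\|_\Sigma^2\Bigr\},\\
\omega_i^{(k+1)}&=\frac{\nu+p}{\nu+\|r_i^{(k)}\|^2_{\Sigma^{(k)}}}.
\end{aligned}\tag{2}$$
Thus $B^{(0)}$ is ordinary least squares and $B^{(1)}$ is a one-step estimator.

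Given weights $\omega$, define the *fitted leverage* and the *oracle leverage* of observation $i$ by
$$\hat h_i=\omega_ix_i^T\Bigl(\sum_j\omega_jx_jx_j^T\Bigr)^{-1}x_i,\qquad h_i=G_ix_i^T\Bigl(\sum_jG_jx_jx_j^T\Bigr)^{-1}x_i.$$
At a parameter value $(B,\Sigma)$, fitted leverages use the weights given by the second line of (2). The oracle estimator $\hat B^{\rm or}$ is weighted least squares with the weights $G_i$.

## 3 Theoretical properties

Throughout, $n\to\infty$ and $1\le q<n$, while $M$, $\nu>0$ and $\nu^*>0$ are fixed. We use two assumptions.

**(A)** One of the following holds.

- **(A1)** $\Sigma$ ranges over all separable matrices, $p_{\max}^3=O(p)$, and $np_{\max}\le p^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$.
- **(A2)** $\Sigma$ ranges over the positive multiples of $\Sigma^*$, and $n\log n=o(p)$.

**(B)** The $x_i$ are independent $N(0,\Sigma_X)$ vectors, independent of the errors, and $\Sigma_X$ is positive definite.

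Assumption A1 covers tensors of order $M\ge3$ whose mode sizes are all of order $d$, with $n\le d^{M-1-\epsilon}$. It implies $n\log n=o(p)$. Assumption A2 allows any order. No sparsity or eigenvalue bounds are imposed. Put
$$\kappa_n=\frac{6q\log n}{\nu^*n},\qquad \mathrm{Err}(B)=\frac{n}{pq}\bigl\|\Sigma^{*-1/2}(B-B^*)\Sigma_X^{1/2}\bigr\|_F^2 .$$

### 3.1 The threshold for a local maximum

**Theorem 1.** *Suppose that Assumptions A and B hold.*

1. *If $\limsup\kappa_n<1$, then with high probability the likelihood has a local maximum.*
2. *If $\liminf\kappa_n>1$, then with high probability the likelihood has no local maximum.*

The threshold depends on the true tails through $\nu^*$. It does not depend on $\nu$ or $p$. Hence neither another fixed choice of degrees of freedom nor a larger response removes it.

The constant has a simple heuristic explanation. Start from the fit that omits observation $i$, and move it a fraction $a$ of the way toward $y_i$. This changes $L/p$ by about $a^2/h_i+2\log(1-a)$, which has a local minimum in $(0,1)$ exactly when $h_i<1/4$. Also $h_i/(1-h_i)\approx G_iq/n$ and $\max_iG_i\approx2\log n/\nu^*$, so the largest leverage reaches $1/4$ at $\kappa_n=1$. The failure is therefore caused by the observation with the *smallest* error.

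**Theorem 2.** *Suppose that Assumptions A and B hold and $\limsup\kappa_n<1$. With high probability $\mathrm{Err}(\hat B^{\rm or})=1+o(1)$, and uniformly over all local maxima $(\hat B,\hat\Sigma)$ and all $i$,*
$$\mathrm{Err}(\hat B)=1+o(1),\qquad \bigl(|\hat\Sigma|/|\Sigma^*|\bigr)^{1/p}=1+o(1),\qquad \hat h_i=\frac{1-\sqrt{1-4h_i}}2+o(1).$$

Below the threshold there are thus no statistically poor local maxima. For comparison, when $\nu^*>2$, ordinary least squares has expected error tending to $\nu^*/(\nu^*-2)$.

### 3.2 Arbitrary designs

**Theorem 3.** *Suppose that Assumption A holds, and fix $\bar h<\sqrt5-2$. In (1), let the $G_i$ be arbitrary positive numbers and let the design be any design of rank $q$, subject to $\max_ih_i\le\bar h$. With high probability the likelihood has a local maximum such that, for all $x\in\mathbb R^q$,*
$$\|(\hat B-B^*)x\|_{\Sigma^*}^2\le\{9/8+o(1)\}\,\|(\hat B^{\rm or}-B^*)x\|_{\Sigma^*}^2 .$$

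Take $\kappa_n$ slightly above one in Theorem 1 and use (12) below. This shows that $\sqrt5-2$ cannot be replaced by any number above $1/4$.

With normal errors and a Gaussian design, all $h_i$ are close to $q/n$. The same $t$-likelihood then has a local maximum even at $q=0.23n$. The factor $\log n$ in Theorem 1 comes from the variation in the precisions.

### 3.3 One step and many steps of EM

**Theorem 4.** *Suppose that Assumptions A and B hold, $\nu^*>2$ and $q=o(n)$. Fix $\epsilon>0$. With high probability the iteration (2) is well defined and has the following properties.*

1. *$\mathrm{Err}(B^{(k)})=1+o(1)$ uniformly in $k\ge1$, and $\mathrm{Err}(\hat B^{\rm or})=1+o(1)$.*
2. *If $h_i\le1/4-\epsilon$, then $\|r_i^{(k)}\|_{\Sigma^*}\ge\|e_i\|_{\Sigma^*}/2$ for all $k\ge1$. If $h_i\ge1/4+\epsilon$, then $r_i^{(k)}\to0$ as $k\to\infty$.*
3. *If $\limsup\kappa_n<1$, the iterates stay in a compact subset of the parameter space. If $\liminf\kappa_n>1$, then $\Sigma^{(k)}\to0$ as $k\to\infty$.*

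*If $\kappa_n\to\kappa\in(1,\infty)$, the number of observations with $r_i^{(k)}\to0$ is $n^{1-1/\kappa+o_P(1)}$.*

The proof shows that the weights decouple. As long as it is not very large, the odds $g=\hat h_i/(1-\hat h_i)$ of each observation approximately follows the map
$$g\longmapsto h_i(1+g)^2,$$
which has a fixed point exactly when $h_i\le1/4$.

The collapse does not affect the leading-order error of the coefficients. It does send to zero every Wald standard error computed from $\Sigma^{(k)}$. This gives a statistical reason to prefer one-step estimation, in addition to its speed.

The collapse can also be prevented by the leverage correction of Horn, Horn and Duncan (1975).

**Proposition 2.** *Suppose that Assumptions A and B hold, $\nu^*>2$, and $\kappa_n$ is bounded. In (2), take instead*
$$\omega_i^{(k+1)}\propto(1-\hat h_i^{(k)})\big/\|r_i^{(k)}\|_{\Sigma^{(k)}}^2,$$
*normalized to have mean one. There is a constant $\theta<1$ such that with high probability, uniformly in $k\ge1$,*
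$$\mathrm{Err}(B^{(k)})=1+o(1),\quad \bigl(|\Sigma^{(k)}|/|\Sigma^*|\bigr)^{1/p}=1+o(1),\quad \max_i|\omega_i^{(k)}/G_i-1|\le\theta^{k-1}+o(1).$$

## 4 Discussion

A high-dimensional response makes each precision estimable. It also lets the likelihood reward an exact fit to one observation without bound. Our results locate the point at which the second effect removes every local maximum.

The threshold is not large. For $n=100$ and $\nu^*=4$ the formula gives about 14 predictors, although a first-order formula is only a rough guide at this sample size. Theorem 2 suggests a diagnostic: at a local maximum, a fitted leverage near $1/2$ signals that the threshold is close.

Several questions remain open. We have not treated matrix responses with unknown separable scatter, or the critical window $\kappa_n\to1$. Below the threshold, we have not proved that the local maximum is unique or that EM converges to it. Finally, Proposition 1 covers penalized likelihoods, but the other results do not. A sparsity penalty should lower the effective leverages and move the threshold.

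## References

Carroll, R. J. and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika* 75, 35–43.

Chen, J. and Shao, J. (1993). Iterative weighted least squares estimators. *Ann. Statist.* 21, 1071–1092.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Derksen, H., Makam, V. and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. *Forum Math. Sigma* 10, e50.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49, 2721–2754.

Fernández, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. *Biometrika* 86, 153–167.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.* 54, 93–119.

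He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Horn, S. D., Horn, R. A. and Duncan, D. B. (1975). Estimating heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* 70, 380–385.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 2102–2119.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Ng, A., Zhu, S., Zhang, A. G. and Reid, N. (2026). Robust regression with Student's T: the role of degrees of freedom. arXiv:2603.00269.

Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149, 92–113.

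Wang, N., Zhang, X. and Mai, Q. (2023). High-dimensional tensor response regression using the $t$-distribution. arXiv:2306.12125.

# Appendix

By equivariance we take $B^*=0$, $\Sigma^*=I$ and, under Assumption B, $\Sigma_X=I$. The letters $C,c$ denote positive constants that may change between lines. All error terms are uniform in observation indices, weights and iterations. The matrices $Z$ and $X$ have rows $z_i^T$ and $x_i^T$.

We use two standard inequalities.

- **(LM)** For $a_j\ge0$ and independent standard normal $\zeta_j$, we have $|\sum_j a_j(\zeta_j^2-1)|\le2\|a\|\sqrt t+2t\max_ja_j$ with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000).
- **(DS)** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

## A Uniform control of the separable scatter

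Let $\mathcal K$ be the set of separable matrices of determinant one under A1, and let $\mathcal K=\{I\}$ under A2. For positive semidefinite $Q\in\mathbb R^{n\times n}$, put
$$f_Q(K)=\operatorname{tr}(QZKZ^T).$$
The case $Q=I$ is the tensor normal problem studied by Franks et al. and by He and Cheng. We need all $Q$ at once, because the weights at an arbitrary local maximum are not known in advance.

**Lemma 1.** *Under Assumption A there is a deterministic $\eta\to0$, with $\eta\ge n/p$, such that the following holds with high probability. The compact set*
$$\mathcal K_0=\{K\in\mathcal K:\ K\preceq2I,\ \|ZKZ^T/p-I\|\le\eta\}$$
*contains $I$. For every $Q\neq0$, the function $f_Q$ attains its minimum on $\mathcal K$, and all its stationary points lie in $\mathcal K_0$.*

*Proof.* By (DS), $\|ZZ^T/p-I\|\le C\sqrt{n/p}$ with high probability. This settles A2, so assume A1.

*Step 1: a uniform bound.* With high probability, for all unit $b\in\mathbb R^n$ and all orthogonal projections $P_m$ on $\mathbb R^{p_m}$ of ranks $k_m\ge1$,
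$$\Bigl|\,\|(\otimes_mP_m)Z^Tb\|-\prod_mk_m^{1/2}\Bigr|\le C\Bigl\{n+\sum_mk_m(p_m-k_m)\Bigr\}^{1/2}\sqrt{\log p}.\tag{3}$$
For fixed $b$ and $P_m$, this is (DS) for a single column. The sphere has a $p^{-1}$-net of size $\exp(Cn\log p)$. The projections of rank $k_m$ have one of size $\exp\{Ck_m(p_m-k_m)\log p\}$, obtained by discretizing a basis of the smaller of the range and the kernel. Take a union bound over these nets and the $p$ choices of ranks. Then extend to all points using $\|Z\|\le2\sqrt p$.

Write $K=\otimes_m\exp(A_m)$ with $\operatorname{tr}A_m=0$. Let $A_m$ have eigenvalues $a_m(j)$ and orthonormal eigenvectors $\phi_{m,j}$. Give the index $(j_1,\dots,j_M)$ probability proportional to $\phi^TZ^TQZ\phi$, where $\phi=\otimes_m\phi_{m,j_m}$. In the rest of this proof, $\mathsf P$ and $\mathsf E$ refer to this distribution. Then
$$f_Q(K)/f_Q(I)=\mathsf Ee^S,\qquad S=\sum_ma_m(j_m).$$
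Let $\rho=(\log p)^{-2}$. By (3) and A1, there is $\vartheta=p^{-c}$ such that:

- **(i)** $|p_m\mathsf P(j_m=j)-1|\le\vartheta$ for all $m,j$.
- **(ii)** $\mathsf P(j_l\in T\mid j_m=j)\le C/\log p$ whenever $l\ne m$ and $|T|\le\rho p_l$.
- **(iii)** $\mathsf P(j_m\in T_m\text{ for all }m)\ge\rho^M/2$ whenever $|T_m|\ge\rho p_m$ for all $m$.

It suffices to check these for $Q=bb^T$, since the general distribution is a mixture of such cases. In (i), the relative error is at most $C\{(n+p_m)p_m\log p/p\}^{1/2}$. In (ii), the bound is $C\rho+C(n+p_m+\rho p_l^2)p_m\log p/p$. In (iii), we use $(n+Mp_{\max}^2)\log p=o(\rho^Mp)$.

*Step 2: coercivity.* Put
$$\mu=\mathsf E|S|,\qquad R=2\rho^{-M}\mu,\qquad \alpha=\sum_mp_m^{-1}\sum_j|a_m(j)|.$$
Let $a_m^+$ and $a_m^-$ be the $\lceil\rho p_m\rceil$-th largest and smallest eigenvalues of $A_m$. By (iii) and Markov's inequality, $\sum_ma_m^+\le R$ and $\sum_ma_m^-\ge-R$.

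Condition on $j_m=j$. By (ii), with probability at least $1-C/\log p$ we have $a_l(j_l)\in[a_l^-,a_l^+]$ for all $l\ne m$. On this event,
$$|S-\{a_m(j)-a_m^+\}|\le R.\tag{4}$$
Together with (i), this gives $p_m^{-1}\sum_j|a_m(j)-a_m^+|\le R+2\mu\le2R$. Since $A_m$ is traceless, it follows that $|a_m^+|\le2R$ and $\alpha\le4MR$.

By (i) and tracelessness, $|\mathsf ES|\le\vartheta\alpha\le\vartheta'\mu$, where $\vartheta'=8M\rho^{-M}\vartheta$. The inequality $e^t\ge1+t+t^2/(2+|t|)$ and Jensen's inequality now give
$$\mathsf Ee^S\ge1-\vartheta'\mu+\mu^2/(2+\mu).\tag{5}$$
Thus $f_Q\to\infty$ as $\alpha\to\infty$, and the minimum is attained.

*Step 3: stationary points.* Let $K$ be stationary. The convex function $t\mapsto\mathsf Ee^{tS}$ has zero derivative at $t=1$, so $\mathsf Ee^S\le1$. By (5), $\mu\le4\vartheta'$. Hence $R$ and $\alpha$ are $O(p^{-c})$.

Stationarity in the eigenvalues of $A_m$, combined with (i) and (4), gives
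$$1\ge\mathsf Ee^S=p_m\mathsf E\{e^S1(j_m=j)\}\ge(1-C/\log p)\,e^{a_m(j)-3R}.$$
Therefore $K\preceq(1+C/\log p)I$.

For the lower bound, use the distribution associated with the same $K$ and with $bb^T$ in place of $Q$. By (i) and $e^S\ge1+S$,
$$b^TZKZ^Tb\ge(1-\vartheta\alpha)\|Z^Tb\|^2.$$
The lemma follows with $\eta=C/\log p$. ∎

From now on we work on the event of Lemma 1.

## B Reduction to the weights and proof of Theorem 3

Write $\Sigma=(ps/\nu)K^{-1}$ with $s>0$ and $K\in\mathcal K$, and put $D_i=r_i^TKr_i/p$. Dropping a constant,
$$L=(\nu+p)\sum_i\log(s+D_i)-n\nu\log s.$$

Let $u_i=(G_i/n)^{1/2}x_i$, and let $U$ have rows $u_i^T$. For $w\in(0,\infty)^n$, put $W=\operatorname{diag}(w)$ and $A=U^TWU$. Weighted least squares with weights $G_iw_i$ is
$$B(w)=n^{-1/2}Z^TWUA^{-1}.$$
Its residuals satisfy $\sqrt{G_i}\,r_i=Z^Tc_i$, where $c_i$ is the $i$-th column of $I-WUA^{-1}U^T$. Set $v_i(w)=\|c_i\|^2$. Then
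$$|G_iD_i-v_i(w)|\le\eta\,v_i(w)\qquad\text{if }B=B(w)\text{ and }K\in\mathcal K_0.\tag{6}$$

In all our settings $h_i<1$, so $A_{-i}=A-w_iu_iu_i^T$ is invertible. Define
$$\xi_i=A_{-i}^{-1}u_i,\quad \ell_i=u_i^T\xi_i,\quad \tau_i=\sum_{j\ne i}w_j^2(u_j^T\xi_i)^2,\quad g_i=w_i\ell_i,\quad \lambda_i=\frac{h_i}{1-h_i}.$$
The Sherman–Morrison formula gives $A^{-1}u_i=\xi_i/(1+g_i)$, and hence
$$v_i(w)=\frac{1+\tau_i}{(1+g_i)^2},\qquad \hat h_i=\frac{g_i}{1+g_i}.\tag{7}$$
In particular, $\lambda_i$ is the value of $\ell_i$ at $w=\mathbf 1$. Moreover,
$$\lambda_i\le\tau_i\le\ell_i\max_jw_j,\qquad \ell_i\le\lambda_i/\min_jw_j.\tag{8}$$
For the first inequality, note that the numbers $b_j=w_ju_j^T\xi_i$ solve $\sum_{j\ne i}b_ju_j=u_i$. The least squared norm of a solution is $\lambda_i$. The other two inequalities follow from the definitions.

**Lemma 2.** *At a local minimizer of $L$, put $w_i=1/\{G_i(s+D_i)\}$. Then $B=B(w)$, and*
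$$s\sum_iG_iw_i=\frac{n\nu}{\nu+p},\qquad w_iv_i(w)=1+O(\eta),\qquad \hat h_i\le\tfrac12+C\eta.$$
*Consequently,*
$$(1-g_i)^2-C\eta\le w_i\le\frac{(1+g_i)^2+C\eta}{1+\lambda_i}\le\frac{4+C\eta}{1+\lambda_i}.\tag{9}$$

*Proof.* Stationarity in $B$ gives $B=B(w)$. Stationarity in $s$ gives the first identity, which implies $s/(s+D_i)\le\nu\eta$ for every $i$. Stationarity in $K$ says that $K$ is stationary for $f_Q$ with $Q=\sum_iw_ic_ic_i^T$. So $K\in\mathcal K_0$, and (6) gives the second identity.

Fix $i$ with $x_i\ne0$. Choose $b$ with $\sqrt{G_j}\,x_j^Tb=\beta_j:=u_j^TA^{-1}u_i$ for all $j$. Consider the second derivative of $\sum_j\log(s+D_j)$ along $B+t\,r_ib^T$ at $t=0$. Discarding its nonpositive terms with $j\ne i$ gives
$$0\le2D_i\sum_jw_j\beta_j^2-4D_iw_i\beta_i^2\frac{D_i}{s+D_i}.$$
Since $\sum_jw_j\beta_j^2=\beta_i$ and $w_i\beta_i=\hat h_i$, we obtain $\hat h_i\le1/2+C\eta$.

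Thus $g_i\le1+C\eta$, and (7) gives $w_i+w_i\tau_i=(1+g_i)^2+O(\eta)$. The upper bounds in (9) follow from $\tau_i\ge\lambda_i$. Then (8) gives $w_i\tau_i\le(4+C\eta)g_i$, which yields the lower bound. ∎

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $\mathcal W=\prod_i[a_i,b_i]\subset[1/2,3]^n$, and suppose that*
$$a_i+C_0\eta\le1/v_i(w)\le b_i-C_0\eta\qquad\text{for all }i\text{ and all }w\in\mathcal W.$$
*Then $L$ has a local minimizer with $B=B(w)$ for some $w\in\mathcal W$.*

*Proof.* For $\psi=(B,K,s)$, use the usual majorizer
$$F(w,\psi)=(\nu+p)\sum_i\{G_iw_i(s+D_i)-\log(G_iw_i)-1\}-n\nu\log s.$$
It satisfies $F(w,\psi)\ge L(\psi)$, with equality exactly at $w_i=w_i(\psi):=1/\{G_i(s+D_i)\}$.

For fixed $w$, the minimum over $\psi$ is attained at $B(w)$, some $K\in\mathcal K_0$, and $s=n\nu/\{(\nu+p)\sum_jG_jw_j\}$. By compactness, $F$ attains its minimum over $w\in\mathcal W$ and all $\psi$ at a point $(\bar w,\bar\psi)$ of this form.

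At that point $G_is\le2\nu\eta$, so (6) gives $w_i(\bar\psi)=1/v_i(\bar w)+O(\eta)$. If $C_0$ is large enough, $w(\bar\psi)$ is interior to $\mathcal W$. For all $\psi$ near $\bar\psi$ we then have $w(\psi)\in\mathcal W$, and
$$L(\psi)=F(w(\psi),\psi)\ge F(\bar w,\bar\psi)\ge L(\bar\psi).\qquad∎$$

**Proof of Theorem 3.** Since $\bar h<\sqrt5-2$, we can fix $a\in(1/2,1)$ with $(1+\bar h)^2/(1-\bar h)<2a$. For $w\in[a,2a]^n$, (7) and (8) give
$$1\le\frac{(1+a\ell_i)^2}{1+2a\ell_i}\le\frac1{v_i(w)}\le\frac{(1+2\lambda_i)^2}{1+\lambda_i}=\frac{(1+h_i)^2}{1-h_i}.$$
Lemma 3 therefore applies.

After a linear change of predictors, assume $U^TU=I$. As in Kantorovich's inequality, $W^2\preceq3aW-2a^2I$ implies
$$A^{-1}U^TW^2UA^{-1}\preceq3aA^{-1}-2a^2A^{-2}\preceq\tfrac98I.$$
The left side equals $I$ at $w=\mathbf 1$. Since $\|ZZ^T/p-I\|\le\eta$, the error bound follows. ∎

## C Decoupling for Gaussian designs

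Assume B, and put $\gamma=q/n$. Since $\log P(G_1>t)=-(\nu^*/2+o(1))t$ as $t\to\infty$,
$$\max_iG_i=(2/\nu^*+o_P(1))\log n.$$

If $q\le0.6n$, there are constants $\beta,c>0$ such that with high probability
$$\sum_{j\notin E}u_ju_j^T\succeq cI\qquad\text{for every index set }E\text{ with }|E|\le\beta n.\tag{10}$$
To see this, apply (DS) with $t=0.1\sqrt n$ to every set of $\lceil(1-2\beta)n\rceil$ rows of $X$. For small $\beta$, a union bound shows that all these submatrices have least singular value at least $0.1\sqrt n$. Then discard the at most $\beta n$ indices whose $G_j$ lies below a sufficiently small constant.

For the rest of this section suppose $\gamma\to0$. Define
$$\delta=\max\{\gamma^{1/2},\eta,1/\log n\},\qquad J=\{j:\gamma G_j>\delta\}.$$

**Lemma 4.** *With high probability:*

1. *$\bigl|\|u_j\|^2-\gamma G_j\bigr|\le\delta/2$ for all $j$.*
2. *$n^{-1}\sum_{j\notin J}G_j=1+O(\delta)$, $\ n^{-1}\sum_{j\in J}G_j=O(\delta)$, and $\|\sum_{j\notin J}u_ju_j^T-I\|\le C\delta$.*
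3. *$|J|\le\delta^2q$. For every $i$, the Gram matrix of the unit vectors $u_j/\|u_j\|$, $j\in J\cup\{i\}$, is within $C\delta$ of the identity in operator norm.*

*Proof.* By (LM), $\max_j|\|x_j\|^2-q|\le C\sqrt{n\log n}$. Together with $\max_jG_j\le C\log n$, this gives part 1.

For $j\in J$ we have $G_j>1/\delta$, so $G_j\le\delta G_j^2$. Also $\sum_jG_j^2\le Cn$ and $n^{-1}\sum_jG_j=1+O_P(n^{-1/2})$. The two scalar statements in part 2 follow. For the matrix statement, condition on the $G_j$. Apply (LM) with $t=3q+\log n$ on a $1/4$-net of the sphere having at most $9^q$ points. Since $G_j\le\min\{\delta/\gamma,C\log n\}$ outside $J$, the deviation is $O(\delta)$.

For part 3, the fifth moment of $G_1$ gives $E|J|\le Cn(\gamma/\delta)^5\le C\delta^3q$. Markov's inequality bounds $|J|$. If $q\le n/\log^3n$, then $J$ is empty with high probability. Otherwise $\delta^2q\ge\log n$. In that case, condition on the $G_j$, apply (DS) with $t=2\sqrt{\log n}$, and take a union bound over $i$. ∎

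Call $w$ *regular* if $|w_j-1|\le\delta^{3/4}$ for all $j\notin J$. The weights on $J$ may be arbitrary positive numbers. This freedom lets us follow EM through its collapse.

**Lemma 5.** *On the event of Lemma 4, uniformly over regular $w$ and all $i$,*
$$\ell_i=(1+o(1))\|u_i\|^2,\qquad \tau_i=(1+o(1))\|u_i\|^2,\qquad \mathrm{Err}(B(w))=1+o(1).$$

*Proof.* Put $\varepsilon=\delta^{3/4}$ and fix $i$. By Lemma 4,
$$A_0=\sum_{j\notin J,\,j\ne i}w_ju_ju_j^T=I+O(\varepsilon).$$
For $j\in J\setminus\{i\}$, let $b_j=w_ju_j^T\xi_i$, and put $\phi=\sum_jb_ju_j$. Then
$$\xi_i=A_0^{-1}(u_i-\phi),\qquad \phi^T\xi_i=\sum_jb_j^2/w_j\ge0.$$
Part 3 of Lemma 4 gives $|\phi^Tu_i|\le C\delta\|\phi\|\|u_i\|$. Therefore
$$\phi^TA_0^{-1}\phi\le\phi^TA_0^{-1}u_i\le C\varepsilon\|\phi\|\|u_i\|.$$
Hence $\|\phi\|$ and $\|\xi_i-u_i\|$ are at most $C\varepsilon\|u_i\|$. This proves the claim for $\ell_i$.

Parts 1 and 3 of Lemma 4 give $\|b\|^2\le C\|\phi\|^2/\delta\le C\delta^{1/2}\|u_i\|^2$. Thus
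$$\tau_i=\|b\|^2+(1+O(\varepsilon))\|\xi_i\|^2=(1+o(1))\|u_i\|^2.$$

Finally, $\mathrm{Err}(B(w))=(1+O(\eta))\|WUA^{-1}\|_F^2/q$. Repeat the argument with no index deleted and with an arbitrary unit vector in place of $u_i$. It gives $\|\phi\|\le C$ and $\|b\|^2\le C/\delta$. So the rows of $WUA^{-1}$ indexed by $J$ contribute at most $C|J|/\delta=o(q)$ to its squared Frobenius norm.

The other rows contribute $(1+O(\varepsilon))\operatorname{tr}A^{-2}$. This equals $(1+o(1))q$, because $A$ is $I+O(\varepsilon)$ plus a positive semidefinite matrix of rank at most $|J|=o(q)$. ∎

Taking $w=\mathbf 1$ shows that $\lambda_i=(1+o(1))\|u_i\|^2$ and $\mathrm{Err}(\hat B^{\rm or})=1+o(1)$. For regular $w$, (7) now gives
$$v_i(w)=(1+o(1))\frac{1+\lambda_i}{(1+\lambda_iw_i)^2}\ \text{ for all }i,\qquad v_i(w)=1+O(\delta)\ \text{ for }i\notin J.\tag{11}$$
We also have
$$\lambda_i=(1+o(1))\gamma G_i+o(1),\qquad \max_i\lambda_i=(1+o_P(1))\kappa_n/3+o(1).\tag{12}$$

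## D Proofs of Theorems 1 and 2

*Existence.* Suppose $\limsup\kappa_n<1$. Then $\gamma\to0$, and by (12), with high probability all $\lambda_i$ are at most a constant $\bar\lambda<1/3$. Take the interval $[1-\delta^{3/4},1+\delta^{3/4}]$ for $i\notin J$, and the interval $[1/2,3]$ for $i\in J$. For $w_i\in[1/2,3]$,
$$1\le\frac{(1+\lambda_iw_i)^2}{1+\lambda_i}\le\frac{(1+3\bar\lambda)^2}{1+\bar\lambda}<3.\tag{13}$$
By (11) and $\eta\le\delta$, Lemma 3 applies. This proves part 1 of Theorem 1.

*All local maxima when $\gamma\to0$.* Take any local maximum, with $w$ as in Lemma 2. Since $\sum_j\hat h_j=q$, at most $4q$ indices have $\hat h_j>1/4$. The others have $g_j\le1/3$, and so $w_j\ge1/3$ by (9).

By (10), $A_{-i}\succeq cI$ for every $i$. Hence $g_i\le C\|u_i\|^2\le C\delta$ for $i\notin J$, and (9) shows that $w$ is regular.

Lemma 5 and $w_iv_i(w)=1+o(1)$ now give
$$\hat h_i(1-\hat h_i)=\frac{w_i\ell_i}{(1+g_i)^2}=(1+o(1))\frac{\ell_i}{1+\tau_i}=(1+o(1))h_i.\tag{14}$$
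In particular, $\max_ih_i\le1/4+o(1)$. If $\liminf\kappa_n>1$, this contradicts (12). Part 2 of Theorem 1 therefore holds when $\gamma\to0$.

Suppose instead that $\limsup\kappa_n<1$. Then (14) and $\hat h_i\le1/2+o(1)$ give the leverage formula in Theorem 2, and Lemma 5 gives the error. By Lemma 4 and (9), $n^{-1}\sum_iG_iw_i=1+o(1)$. Lemma 2 then gives $|\hat\Sigma|^{1/p}=ps/\nu=1+o(1)$. This proves Theorem 2.

*Nonexistence when $\gamma$ is bounded away from zero.* By passing to subsequences, this is the only remaining case. If $q>0.6n$, the identity $\sum_i\hat h_i=q$ contradicts Lemma 2. So assume $q\le0.6n$.

By the Cauchy–Schwarz inequality and (LM), with high probability, for every $j$,
$$\lambda_j\ge\frac{G_j\|x_j\|^4}{\sum_{l\ne j}G_l(x_l^Tx_j)^2}\ge cG_j.$$
At a local maximum, (9) therefore gives
$$w_j\le(4+C\eta)/(1+cG_j).\tag{15}$$
We show that the weights must nevertheless be bounded away from zero.

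Fix $t>0$ and let $E_t=\{j:G_j\le t\}$. By (15), there is a constant $\epsilon_t\in(0,1)$ such that, for large $n$, we have $w_j\le4-\epsilon_t$ outside $E_t$ and $w_j\le4+\epsilon_t$ on $E_t$.

Let $\hat H=W^{1/2}UA^{-1}U^TW^{1/2}$, and put $m_i(t)=\sum_{j\in E_t}\hat H_{ij}^2$. Since $\hat H$ is an orthogonal projection, $\sum_{j\ne i}\hat H_{ij}^2\le1/4$. Thus
$$1-C\eta\le w_iv_i(w)=(1-\hat h_i)^2w_i+\sum_{j\ne i}\hat H_{ij}^2w_j\le w_i+1-\epsilon_t/4+2\epsilon_tm_i(t).$$
It follows that, for large $n$,
$$m_i(t)\le1/16\quad\Longrightarrow\quad w_i\ge\epsilon_t/9.\tag{16}$$

First choose $t$ so small that $|E_t|\le\beta n/16$ with high probability. Since $\sum_im_i(t)\le|E_t|$, (16) applies to all but $\beta n$ indices. By (10), $A\succeq c_1I$ for a constant $c_1>0$.

Using $\|X\|^2\le4n$, we now have, for every $i$ and every $t$,
$$m_i(t)\le\frac{\hat h_i}{c_1}\Bigl\|\sum_{j\in E_t}w_ju_ju_j^T\Bigr\|\le\frac{20t}{c_1}.$$
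With $t=c_1/320$, (16) bounds every weight below by a positive constant. This contradicts (15), because $\max_jG_j\to\infty$ in probability. ∎

## E Proofs of Theorem 4 and Proposition 2

**Proof of Theorem 4.** Put
$$w_i^{(0)}=1/G_i,\qquad w_i^{(k+1)}=1/\{G_i(s_k+D_i^{(k)})\}.$$
Then $\omega_i^{(k)}\propto G_iw_i^{(k)}$. By Lemma 1, every minimization in (2) has a solution. Every solution has $B^{(k)}=B(w^{(k)})$, $K_k\in\mathcal K_0$, and
$$s_k=\frac{\nu}{np}\sum_i\omega_i^{(k)}D_i^{(k)}.$$
By minimality, $\sum_i\omega_i^{(k+1)}D_i^{(k+1)}\le\sum_i\omega_i^{(k+1)}D_i^{(k)}$. Therefore
$$s_{k+1}\le\Bigl(1+\frac\nu p\Bigr)s_k\Bigl(1-\frac1n\sum_i\frac{s_k}{s_k+D_i^{(k)}}\Bigr).\tag{17}$$

*The first step.* Let $H=X(X^TX)^{-1}X^T$. Then
$$v_i(w^{(0)})=(1-H_{ii})^2+G_i\sum_{j\ne i}H_{ij}^2/G_j.$$
With high probability, $H_{ii}\le2\|x_i\|^2/n=O(\delta)$. Since $\nu^*>2$, also $\sum_jG_j^{-1}\le Cn$ and $\max_jG_j^{-1}\le n/\log n$.

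The vector $(H_{ij})_{j\ne i}$ has squared length at most $H_{ii}$. Its direction is uniform and independent of the $G_j$. Represent this direction as a normalized Gaussian vector. Then (LM) and a union bound give $\sum_{j\ne i}H_{ij}^2/G_j\le CH_{ii}$ for all $i$. Hence
$$1-C\delta\le v_i(w^{(0)})\le1+C\|u_i\|^2.\tag{18}$$
Moreover $\sum_iv_i(w^{(0)})/G_i\le\sum_jG_j^{-1}$. So $s_0\le C_1/p$ for a constant $C_1\ge2\nu$. By (6) and (18), $w^{(1)}$ is regular and all its entries are at most $2$.

*Regularity persists.* Suppose that $w^{(k)}$ is regular and $s_{k-1}\le C_1/p$. Then $n^{-1}\sum_iG_iw_i^{(k)}\ge1/2$, and (17) gives
$$s_k\le(1+\nu/p)s_{k-1}(1-s_{k-1}/2)\le C_1/p.$$
By (6),
$$1/w_i^{(k+1)}=G_is_k+(1+O(\eta))v_i(w^{(k)}),\qquad 0\le G_is_k\le C\log n/p.\tag{19}$$
By (11), $w^{(k+1)}$ is regular. Induction and Lemma 5 prove part 1.

*Leverage below $1/4$.* If $h_i\le1/4-\epsilon$, then $\lambda_i$ is at most a constant below $1/3$. The upper bound in (13) holds for all $w_i\le3$. With (11) and (19), it gives by induction that $w_i^{(k)}\le3$ and $v_i(w^{(k)})\ge1/3$ for all $k\ge1$. Since $\|r_i^{(k)}\|^2/\|e_i\|^2=(1+O(\eta))v_i(w^{(k)})$, the first claim of part 2 follows.

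If $\limsup\kappa_n<1$, this argument applies to every $i$ for a suitable $\epsilon$. Then $s_k+D_i^{(k)}\ge1/(3G_i)$. Since EM does not increase $L$, the sequence $s_k$ is bounded away from zero. It is also bounded above, $K_k$ lies in $\mathcal K_0$, and $B^{(k)}$ is bounded by part 1. This proves the compactness claim.

*Leverage above $1/4$.* Let $h_i\ge1/4+\epsilon$, and put $a_k=1/w_i^{(k)}$. Since $\lambda_i\ge1/3$,
$$\frac{1+\lambda_i}{(1+\lambda_i/a_k)^2}\le\min\Bigl\{\frac{a_k}{4h_i},\,12a_k^2\Bigr\}.$$
The first bound, with (11) and (19), gives $a_{k+1}\le a_k/(1+2\epsilon)+C\log n/p$. Hence $a_k\le C\log n/p$ for all large $k$.

Put $t_k=s_k+D_i^{(k)}=a_{k+1}/G_i$. The second bound gives $D_i^{(k+1)}\le13a_{k+1}t_k$. Keeping only the $i$-th term in (17), and using $s_k\le t_k$, gives
$$s_{k+1}\le(1+\nu/p)(1-1/n)t_k.$$
Because $n\log n=o(p)$, for all large $k$ we obtain
$$t_{k+1}\le\{(1+\nu/p)(1-1/n)+C\log n/p\}\,t_k\le\{1-1/(2n)\}\,t_k.$$
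Thus $s_k\to0$ and $D_i^{(k)}\to0$. Since $\mathcal K_0$ is compact, $\Sigma^{(k)}\to0$ and $r_i^{(k)}\to0$. If $\liminf\kappa_n>1$, (12) provides such an index $i$ for a suitable $\epsilon$. This completes parts 2 and 3.

*The number of interpolated observations.* Suppose $\kappa_n\to\kappa\in(1,\infty)$, and fix a small $\epsilon'>0$. By part 2 and (12), with high probability the interpolated set lies between the two sets
$$\{i:\gamma G_i\ge(1\pm\epsilon')/3\}.$$
Their sizes are binomial with means $n^{1-(1\pm\epsilon')/\kappa+o(1)}$, which tend to infinity. Chebyshev's inequality, followed by $\epsilon'\to0$, gives the last claim. ∎

**Proof of Proposition 2.** Now put $w_i^{(k+1)}=(1-\hat h_i^{(k)})/(G_iD_i^{(k)})$. Again $\omega_i^{(k)}\propto G_iw_i^{(k)}$. By (6) and (18), $w^{(1)}$ is regular, with entries at most $2$.

If $w^{(k)}$ is regular, then (6), (7) and Lemma 5 give
$$w_i^{(k+1)}=(1+O(\eta))\frac{1+w_i^{(k)}\ell_i}{1+\tau_i}=(1+o(1))\bigl(1-h_i+h_iw_i^{(k)}\bigr).$$
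The middle expression is $1+O(\delta)$ outside $J$, so regularity persists. Lemma 5 gives the statement about the error.

By (12), with high probability all $h_i$ are at most a constant $\theta<1$. Induction then gives $w_i^{(k)}\le2$ and $|w_i^{(k)}-1|\le\theta^{k-1}+o(1)$. By Lemma 4, $n^{-1}\sum_iG_iw_i^{(k)}=1+o(1)$. Therefore $\omega_i^{(k)}/G_i=(1+o(1))w_i^{(k)}$, which proves the statement about the weights.

Finally,
$$|\Sigma^{(k)}|^{1/p}=\frac1n\sum_i\omega_i^{(k)}D_i^{(k)}=\frac{1+o(1)}n\sum_iw_i^{(k)}v_i(w^{(k)})=1+o(1),$$
because the summands are $1+o(1)$ outside $J$ and bounded on $J$, and $|J|=o(n)$. ∎
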